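# Noisy Ranking When No Player Can Play Two Games at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long it takes to rank $n$ players from noisy games if each player plays at most one game per round. Under strong stochastic transitivity and the stochastic triangle inequality, we show that $(\epsilon,\delta)$-PAC ranking takes $\Theta(\epsilon^{-2}\log\frac n\delta)$ rounds. The same order of rounds is needed just to select an approximate maximum, which we do while keeping the total number of games at the optimal $O(n\epsilon^{-2}\log\frac1\delta)$. The triangle inequality is known to be unnecessary for selecting a maximum with few games. We show that it is necessary for doing so quickly: without it, $\Omega(\min\{n,1/\delta\})$ rounds are required.

## 1 Introduction

### 1.1 Background

A standard reason to study noisy comparisons is the design of sports competitions. Falahatgar, Orlitsky, Pichapati and Suresh [FOPS17] showed that, in a broad model, $O(n)$ games identify a near-best player and $\tilde O(n)$ games rank everyone.

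Their schedules are very uneven. The final of their Knockout algorithm can last more than $n^{2/3}$ games, all between the same two players. In their Binary-Search-Ranking, the anchor at the root of the search tree meets almost the whole field. Extra processors help only if a player can be copied, which is impossible for an athlete or a physical specimen.

We therefore ask how many *rounds* are needed when the games in a round must be disjoint. A round holds at most $n/2$ games, so for ranking one can hope at best for the optimal number of games divided by $n$. We show that this is achievable up to a constant factor, for all $n$, $\epsilon$ and $\delta$.

### 1.2 Notation

There are $n\ge2$ elements with an unknown order $\succ$. In a *game*, $x$ beats $y$ with probability $\frac12+d(x,y)$, independently of all other games. Here $d(x,y)=-d(y,x)$, and $d(x,y)\ge0$ if $x\succ y$. As in [FOPS17], for $x\succ y\succ z$ we assume

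1. *strong stochastic transitivity* (SST): $d(x,z)\ge\max\{d(x,y),d(y,z)\}$;
2. the *stochastic triangle inequality* (STI): $d(x,z)\le d(x,y)+d(y,z)$.

No lower bound on $|d|$ is assumed.

An element $y$ is an *$\epsilon$-maximum* if $d(x,y)\le\epsilon$ for all $x$. A ranking lists the elements from worst to best. An *$\epsilon$-error* is a pair with $d(x,y)>\epsilon$ in which $y$ is placed above $x$. An *$\epsilon$-ranking* has no $\epsilon$-errors.

A *round* is a set of games in which no element appears twice. Algorithms may be adaptive and randomized, and must succeed with probability at least $1-\delta$. Bounds on rounds and games hold on every run. In the theorems, $0<\epsilon\le\frac18$ and $0<\delta\le\frac14$. The lemmas allow any $\epsilon\in(0,1]$. We write $\log$ for $\log_2$.

### 1.3 Paper outline

Section 2 reviews earlier work and Section 3 lists the results. Section 4 treats maximum selection and the lower bounds. Section 5 develops the ranking algorithm, and Section 6 concludes. The proofs are in the appendices.

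## 2 Related work

The model goes back to work on dueling bandits; see [YJ11]. In [FOPS17], an $\epsilon$-maximum is found with the optimal $O(n\epsilon^{-2}\log\frac1\delta)$ games. That paper also ranks with $O(n\epsilon^{-2}\log n(\log\log n)^3)$ games when $\delta=1/n$, and gives a lower bound of $\Omega(n\epsilon^{-2}\log\frac n\delta)$. The $\log\log n$ factors were removed in [FJOPR18]. Under SST alone, maximum selection remains linear while ranking becomes quadratic [FHOPR17]. These results count the total number of games.

Without noise, $O(\log n)$ rounds of disjoint comparisons suffice for sorting [AKS83]. Adler et al. [AGHKK94] study noisy playoffs for finding the best player, with one game per player per round. For comparisons that are correct with probability bounded above $\frac12$, Feige et al. [FRPU94] study search, selection and sorting, and Leighton, Ma and Plaxton [LMP97] sort in $O(\log n)$ time on an EREW PRAM. A PRAM can copy elements, so its running time does not bound the comparisons per element. This is noted by Afshani et al. [AFH+19], who study that quantity without noise.

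Near-ties cause a further difficulty, since small mistakes can add up. This has been studied for adversarial comparators [AFHN15], including in rounds that allow an element to appear many times [Tre24]. In our setting, the best bound we can extract from existing tools comes from running the network of [AKS83] with every comparator made accurate to $O(\epsilon/\log n)$, as [FOPS17] does for merge sort. That takes $O(\epsilon^{-2}\log^3n\,\log\frac n\delta)$ rounds.

We borrow several ideas.

- The tournament in Section 5.3 is the butterfly tournament of Leighton and Plaxton [LP98], who analyzed it without noise and recursed on polynomially smaller blocks. Our potential for it is a Bhattacharyya coefficient, as in channel polarization [Ari09].
- Search with backtracking is from [FRPU94]. Treating a close opponent as a successful outcome of the search is from [FOPS17].
- Insertion into a sorted random sample is used in [FOPS17, GLLP19].
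- Lemma 4 is a robust form of the fact that ordering by round-robin wins only doubles the error [AFHN15].

## 3 New results

- **Ranking.** An $\epsilon$-ranking can be found in $O(\epsilon^{-2}\log\frac n\delta)$ rounds (Theorem 15). This is the main result. It saves a factor $\log^3n$ over the sorting-network bound. It also recovers the optimal number of games of [FJOPR18], with no element playing more than $O(\epsilon^{-2}\log\frac n\delta)$ of them.
- **Maximum selection.** One algorithm is optimal in both rounds and games (Theorem 1).
- **Lower bound.** Both problems need $\Omega(\epsilon^{-2}\log\frac n\delta)$ rounds (Theorem 2). Thus ranking everyone takes only a constant factor longer than naming a champion.
- **The triangle inequality is needed.** Under SST alone, maximum selection needs $\Omega(\min\{n,1/\delta\})$ rounds (Theorem 3). At $\delta=1/n$ this is an exponential separation.

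## 4 Maximum selection

### 4.1 Algorithm

We run the Knockout schedule of [FOPS17] only while its matches are short, and then rank the survivors with the algorithm League of Section 5.

> **Short-Knockout.** Let $J\ge0$ be the least integer with $2^J\ge\log n/\log\frac1\delta$.
>
> 1. For $i=1,\dots,J$, set $\epsilon_i=\epsilon2^{-i/3}/8$ and pair the survivors, with a bye if necessary. Each pair plays $\lceil\epsilon_i^{-2}\ln(2^{i+1}/\delta)\rceil$ games, and a majority winner survives.
> 2. Rank the survivors by League with parameters $(\epsilon/2,\delta/2)$ and output the top one.

**Theorem 1.** *Short-Knockout outputs an $\epsilon$-maximum with probability at least $1-\delta$. It uses $O(\epsilon^{-2}\log\frac n\delta)$ rounds and $O(n\epsilon^{-2}\log\frac1\delta)$ games.*

### 4.2 Lower bounds

Both bounds apply to any algorithm in which each element plays at most $T$ games, and hence to any $T$-round algorithm.

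**Theorem 2.** *If such an algorithm finds an $\epsilon$-maximum with probability at least $1-\delta$ in every model satisfying SST and STI, then $T\ge\frac1{176\epsilon^2}\ln\frac n\delta$.*

**Theorem 3.** *If it does so in every model satisfying SST, then $T>\min\{\frac n4-1,\frac1{16\delta}\}$.*

## 5 Ranking

Call a ranking an *$(\epsilon,w)$-ranking* if each element belongs to at most $w$ of its $\epsilon$-errors. We reduce $w$ in stages: to a small power of $n$, then to a power of $\log n$, then to a power of $\log\log n$, and finally to zero. The subroutines act on sets of at most $m$ elements, where $m\ge2$.

### 5.1 Combining rankings

The first three operations use no games. An *orientation* places one element of each pair above the other, not necessarily transitively. Its errors are defined as for rankings. Given an orientation, **Score** ranks the elements by how many others they are placed above.

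**Lemma 4.** *Suppose every element of a set $A$ is in at most $w$ $\epsilon$-errors of an orientation. In the output of Score, every element of $A$ is in at most $10w$ $2\epsilon$-errors with other elements of $A$.*

Given several rankings, **Vote** orients each pair by majority and applies Score.

**Lemma 5.** *If at least three quarters of the inputs are $(\epsilon,w)$-rankings, then Vote outputs a $(2\epsilon,40w)$-ranking.*

Given a ranking and an integer $w\ge1$, cut the ranking into segments of $2w$ elements, the last possibly shorter. A *block* is the union of two adjacent segments, or the whole set if there is only one segment. The blocks fall into two families of disjoint sets, so they can all be processed in two phases.

Given also a ranking of each block, **Refine** orients each pair according to the first block containing it, or according to the original ranking if there is no such block. It then applies Score.

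**Lemma 6.** *From an $(\epsilon,w)$-ranking and $(2\epsilon,w')$-rankings of its blocks, Refine produces a $(4\epsilon,20w')$-ranking.*

Call a function $w(m)$ *attainable* if, for all $m,\epsilon,\delta$, an $(\epsilon,w(m))$-ranking of at most $m$ elements can be found with probability at least $1-\delta$ in $O(\epsilon^{-2}\log\frac m\delta)$ rounds. The constant may depend on the function. Our goal is to show that $0$ is attainable.

**Lemma 7.**

(a) *Suppose that for some $\alpha>0$, all large $m$ and all $\epsilon$, an $(\epsilon,w(m))$-ranking can be found with probability at least $1-m^{-\alpha}$ in $O(\epsilon^{-2}\log m)$ rounds. Then $40w$ is attainable.*

(b) *If $w_1$ and $w_2$ are attainable and $1\le w_1(m)=O(m)$, then $20\,w_2(4\lceil w_1(m)\rceil)$ is attainable.*

### 5.2 Search

Let $|V|\le m$, and let $z_1,\dots,z_N$ be a list of distinct elements of $V$. For $x\in V$, put $\rho(x)=|\{j:z_j\preceq x\}|$. Position $j$ is *misplaced for $x$* if

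$$j>\rho(x)\text{ and }d(x,z_j)>\epsilon,\qquad\text{or}\qquad j\le\rho(x)\text{ and }d(z_j,x)>\epsilon .$$

For $w\ge\log m$ and $D\ge1$, the list is an *$(\epsilon,w,D)$-ruler for $V$* if:

- **(R1)** for each $x\in V$, at most $w$ positions are misplaced;
- **(R2)** for each interval $I$ of at least $w$ integers, at most $D|I|$ elements $x\in V$ have $\rho(x)\in I$.

**Lemma 8.** *If the list is an $(\epsilon,w)$-ranking of its own elements, at most $2w$ positions are misplaced for any $x\in V$. If it has at most $E$ $\epsilon$-errors in total, at most $2\sqrt{2E}$ are.*

#### 5.2.1 Algorithm outline

All elements search the ruler simultaneously. Each keeps a stack of nested windows of positions and plays random members of its current window. It moves to a smaller window only after beating a lower opponent and losing to a higher one, and otherwise backs up. This keeps a large group of nearly tied elements from crowding into one small window.

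An opponent who receives too many requests serves the smallest windows first. An element with a large window can afford to be refused on a small part of it.

#### 5.2.2 Algorithm

Set

$$\beta=2^{-14},\quad\eta=2^{-8},\quad s_0=\lceil w/\beta\rceil,\quad H=\lceil\log m\rceil,\quad T=1000H,\quad B=\lceil576D/\eta\rceil .$$

A *window of level $i$* is an interval of integers made of eight consecutive *cells*, each of size $2^is_0$. Its *core* is the union of cells 3 to 6. For $i>0$ and $2\le k\le6$, its *child $k$* is the union of cells $k-1,\dots,k+2$. The child is a window of level $i-1$ whose core is the union of the parent's cells $k$ and $k+1$. The *root* is the level-$H$ window $(-4\cdot2^Hs_0,\,4\cdot2^Hs_0]$. Its core contains every $\rho(x)$.

A *probe* of position $j$ by $x$ estimates $d(x,z_j)$ from $\lceil6/\epsilon^2\rceil$ games. It is a *win* if the estimate exceeds $2\epsilon$, a *loss* if the estimate is below $-2\epsilon$, and a *draw* otherwise. Three cases need no games: $j\le0$ is a win, $j>N$ is a loss, and $z_j=x$ is a draw.

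> **Search.** Every $x\in V$ starts with a stack holding the root. Repeat $T$ times:
>
> 1. Each $x$ requests independent uniform positions $j_2,\dots,j_7$ from cells $2,\dots,7$ of its top window.
> 2. Process the elements in increasing order of the level of their top window, breaking ties in a fixed way. Each position in $[1,N]$ accepts its first $B$ requests and refuses the rest. Other positions accept all requests.
> 3. Carry out the accepted probes. Say that $x$ has a *bracket at $k$* if it wins at $j_k$ and loses at $j_{k+1}$. If there are several, use the first.
> 4. If $x$ has a bracket at $k$ and its level is positive, it pushes child $k$. Otherwise it *retreats*: it records $j_k$ if it has a bracket, or else the position of one draw if there is any, and it pops its top window unless that is the root.
>
> Rank the elements by the median $h(x)$ of their records, with $h(x)=0$ if there are none.

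**Lemma 9.** *Search uses $O(D\epsilon^{-2}\log m)$ rounds. Given an $(\epsilon,w,D)$-ruler, it outputs an $(8\epsilon,O(Dw))$-ranking of $V$ with probability at least $1-m^{-4}$. The implied constants are absolute.*

### 5.3 Split

We next build a first ruler. Let $|V|=m=4^t$. A *match* is a series of games decided by majority, with ties broken by a fair coin.

> **Split.** Start with $V$ as a single team.
>
> 1. Repeat $t$ times. In each team, choose a uniform perfect matching and play matches of $\lceil4/\epsilon^2\rceil$ games. Replace the team by two teams, its winners and its losers.
> 2. There are now $\sqrt m$ teams of size $\sqrt m$. Each independently chooses a uniform bijection from its members to the teams. For every two teams, the two members assigned to each other's team play a match of $\lceil\epsilon^{-2}\log m\rceil$ games.
> 3. Orient all pairs between two teams according to that match, and pairs within a team arbitrarily. Apply Score.

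An *$\epsilon$-cut* is a pair $(L,U)$, where $L$ is downward closed and $U$ is upward closed under $\succ$, and $d(x,y)>\epsilon$ for all $x\in U$ and $y\in L$. Step 1 separates the two sides of every cut at a geometric rate, whatever lies between them. This is why errors do not accumulate over its $t$ stages.

**Lemma 10.** *For every fixed $\epsilon$-cut, the final teams $g$ satisfy*

$$\mathbb E\sum_g\sqrt{|L\cap g|\,|U\cap g|}\le m^{1-1/50}.$$

**Lemma 11.** *Split uses $O(\epsilon^{-2}\log m)$ rounds. With probability at least $1-4m^{-1/100}$, it outputs a $(6\epsilon,8m^{1-1/400},1)$-ruler for $V$.*

**Corollary 12.** *For every fixed $\gamma>0$, some function $w(m)=O(m^\gamma)$ is attainable.*

### 5.4 Sample-Rank

Recursing directly on blocks fails because some of the many small subproblems go wrong, and there is no time to repeat them. Instead we split each block into random parts and recurse on the parts simultaneously. Every part that succeeds is a ruler for the whole block, so the repetitions cost no additional recursive time.

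Set $\lambda=2^{-13}$ and $K=16/\lambda$, and let $m_0$ be a sufficiently large constant.

> **Sample-Rank$(V,m,\epsilon)$.** If $m\le m_0$, find an $\epsilon$-ranking by repeated round-robin (Appendix A), with failure probability at most $1/m$. Otherwise:
>
> 1. Use Corollary 12 with $\gamma=\lambda/2$ to find an $(\epsilon/4,\lfloor m^\lambda/4\rfloor)$-ranking, with failure probability at most $m^{-2}$. Its blocks have size at most $M=\lceil m^\lambda\rceil$.
> 2. In each block, assign each element independently and uniformly to one of $K$ parts. Run Sample-Rank$(\cdot,M,\epsilon/32)$ on the parts simultaneously.
> 3. For each of the $K$ resulting lists, run Search on the block with that list as ruler and accuracy $\epsilon/32$. The values of $w$ and $D$ are given in the proof of Lemma 13.
> 4. Apply Vote to the $K$ rankings of each block, and then apply Refine.

**Lemma 13.** *There is a constant $A$ such that Sample-Rank outputs an $(\epsilon,(\log m)^A)$-ranking with probability at least $1-1/m$, in $O(\epsilon^{-2}\log m)$ rounds.*

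### 5.5 Audit

It remains to rank very small sets with very high confidence. For $k$ elements we can afford an additive cost polynomial in $k$, but the coefficient of $\log\frac1\delta$ must not depend on $k$.

Audit keeps an antisymmetric table $\tau$ of guesses for $d$. Each pass proposes a ranking from the table and rechecks a few entries per element. Unless an estimate fails, a wrong proposal causes a wrong entry to be rechecked.

> **Audit.** Set $\tau=0$ and $b=\ln(7k)+k^{-2}\ln\frac1\delta$. Make $8k^2$ passes:
>
> 1. Start with an empty chain of *anchors* and take the elements $x$ in turn. If $|\tau(x,a)|\le\epsilon$ for some anchor $a$, put $x$ in the group of one such anchor. Otherwise make $x$ the anchor of a new group. Insert it just before the first anchor $a$ with $\tau(a,x)>\epsilon$, or at the end if there is none.
> 2. Propose a ranking that lists the groups in chain order.
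> 3. In each group $G$, play $\lceil b/(|G|\epsilon^2)\rceil$ round-robins to estimate $\mu(x)=|G|^{-1}\sum_{z\in G}d(x,z)$ for all $x\in G$. Let $u_G$ and $v_G$ have the largest and smallest estimates.
> 4. Take all pairs of consecutive anchors, and the pairs joining the anchor of each $G$ to $u_G$ and $v_G$, omitting repeats and self-pairs. For each, play $\lceil b/\epsilon^2\rceil$ games and overwrite its entry in $\tau$ with the estimate.
>
> Apply Vote to the proposals.

**Lemma 14.** *Audit outputs a $48\epsilon$-ranking of $k$ elements with probability at least $1-\delta$, in $O(\epsilon^{-2}(k^3+\log\frac1\delta))$ rounds.*

### 5.6 League

By Lemmas 13 and 7(a), the function $40(\log n)^A$ is attainable. Composing it with itself by Lemma 7(b) gives an attainable positive integer function $w^*(n)=O((\log\log4n)^A)$.

> **League.**
>
> 1. Find an $(\epsilon/4,w^*(n))$-ranking with failure probability at most $\delta/2$.
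> 2. Run Audit on every block with parameters $(\epsilon/96,\delta/(2n))$.
> 3. Apply Refine.

**Theorem 15.** *League outputs an $\epsilon$-ranking with probability at least $1-\delta$ in $O(\epsilon^{-2}\log\frac n\delta)$ rounds. This is optimal up to a constant factor.*

## 6 Conclusion

Under SST and STI, ranking can be spread evenly over the players and over time with only a constant-factor loss in the number of games. Both ranking and maximum selection take $\Theta(\epsilon^{-2}\log\frac n\delta)$ rounds.

Our constants are far too large for practice, and we report no experiments. A simple schedule with the same guarantee would be valuable. We also leave open the exact number of rounds for maximum selection under SST alone.

## A Some tools for proving lemmas

By SST, $d(x,z)$ is nondecreasing in $x$ and nonincreasing in $z$. As observed in [FOPS17], all triples satisfy

$$d(x,y)\le\max\{d(x,z),0\}+\max\{d(z,y),0\}.\tag{1}$$

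Indeed, we may assume $x\succ y$. If $z$ lies between them, use STI, and otherwise use monotonicity. For $x\succeq y$ and any $z$ we also have

$$d(x,z)-d(y,z)\le2d(x,y).\tag{2}$$

This follows from SST if $z$ lies between $x$ and $y$, and from STI otherwise.

By Hoeffding's inequality, an estimate of $d(x,y)$ from $q$ games errs by at least $\epsilon$ in a given direction with probability at most $e^{-2q\epsilon^2}$. For a sum $X$ of independent indicators, we use the Chernoff bounds $\Pr(X\ge2\mu)\le e^{-\mu/3}$ for $\mu\ge\mathbb EX$, and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

A multigraph of games with maximum degree $\Delta$ fits in $2\Delta$ rounds, by greedy edge coloring. A round-robin on $m$ elements fits in $m$ rounds. After $O(\epsilon^{-2}\log\frac m\delta)$ round-robins, the majority orientation has no $\epsilon/2$-errors with probability at least $1-\delta$. Lemma 4 with $w=0$ then gives an $\epsilon$-ranking. We use this whenever $m$ is bounded by a constant.

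## B Proofs of Section 4

### Proof of Theorem 1

In stage $i$, the best survivor $x$ loses to an opponent $y$ with $d(x,y)>\epsilon_i$ with probability at most $\delta/2^{i+1}$. If this does not happen, monotonicity gives $d(x,x')\le\epsilon_i$ for the new best survivor $x'$. Since $\sum_i\epsilon_i\le\epsilon/2$, correctness follows from (1) and Theorem 15.

Write $\Lambda=\log\frac1\delta\ge2$. The knockout stages use

$$O\Big(\epsilon^{-2}\sum_{i\le J}2^{2i/3}(i+\Lambda)\Big)=O(\epsilon^{-2}2^J\Lambda)=O\Big(\epsilon^{-2}\log\frac n\delta\Big)$$

rounds and $O(n\epsilon^{-2}\sum_i2^{-i/3}(i+\Lambda))=O(n\epsilon^{-2}\Lambda)$ games. Since $2^J\le n$, at most $2n/2^J$ elements survive. League takes $O(\epsilon^{-2}(\log n+\Lambda))$ rounds on them, and therefore $O(n\epsilon^{-2}\Lambda)$ games by the choice of $J$. ∎

### Proof of Theorem 2

Let $P_0$ be the law of a run when all games are fair. Some element $x$ is output with probability $q\le1/n$ under $P_0$. Let $P_1$ be the law when $d(x,y)=2\epsilon$ for all $y\ne x$ and all other games are fair. This model satisfies SST and STI, and $x$ is its only $\epsilon$-maximum. So $x$ is output with probability $p\ge1-\delta$ under $P_1$.

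Only the games of $x$ differ between the models. The chain rule gives

$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)\le T\cdot2\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le22\epsilon^2T.$$

By data processing, the left side is at least

$$(p-q)\ln\frac{p(1-q)}{q(1-p)}\ge\frac14\ln\frac{3n}{8\delta}\ge\frac18\ln\frac n\delta,$$

where the last step uses $n/\delta\ge8$. ∎

### Proof of Theorem 3

Suppose $T+1\le n/4$ and $T\le1/(16\delta)$. Choose $x$ uniformly, and then a uniform set $Y$ of $\lceil4\delta(n-1)\rceil$ other elements. Put $d(x,y)=2\epsilon$ for $y\in Y$, and make all other games fair. With $x$ at the top and $Y$ at the bottom, this model satisfies SST.

Couple the run with a run on fair games, independent of $(x,Y)$, so that the two agree until $x$ meets $Y$. Condition on the fair run and let $o$ be its output.

With probability at least $3/4$, $x$ is neither $o$ nor an opponent of $o$. Given such an $x$, we have $o\in Y$ with probability at least $4\delta$. Given this too, each opponent of $x$ is in $Y$ with probability $(|Y|-1)/(n-2)\le8\delta$. So with probability at least $1/2$, none is.

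On these events the actual run outputs $o$, which is not an $\epsilon$-maximum. The average failure probability is at least $\frac34\cdot4\delta\cdot\frac12>\delta$, a contradiction. ∎

## C Proofs of Section 5

### Proof of Lemma 4

Let $N(y)$ be the set of elements that the orientation places below $y$. Fix $y\in A$, and let

$$Z=\{z\in A:\ d(z,y)>2\epsilon,\ |N(z)|\le|N(y)|\}.$$

If $z\in Z$ and $u\in N(y)\setminus N(z)$, then (1) gives $d(u,y)>\epsilon$ or $d(z,u)>\epsilon$. So $u$ forms an $\epsilon$-error with $y$ or with $z$. Hence

$$|N(z)\setminus N(y)|\le|N(y)\setminus N(z)|\le2w.$$

Let $Z'=Z\setminus N(y)$. If $Z'$ is nonempty, some $z\in Z'$ is above at least $(|Z'|-1)/2$ members of $Z'$, and it is also above $y$. None of these elements is in $N(y)$, so $|Z'|\le4w$. Also $|Z\cap N(y)|\le w$, so $|Z|\le5w$.

This bounds the errors in which $y$ is the worse element. Reversing both the true order and the orientation bounds the others. ∎

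### Proof of Lemma 5

Suppose there are $s$ inputs. An $\epsilon$-error of the majority orientation occurs in at least $s/2$ inputs, and so in at least $s/4$ inputs that are $(\epsilon,w)$-rankings. Each element is therefore in at most $sw/(s/4)=4w$ such errors. Apply Lemma 4. ∎

### Proof of Lemma 6

Let $(x,y)$ be a $2\epsilon$-error of the original ranking. By (1), every element listed between them forms an $\epsilon$-error with $x$ or with $y$. There are thus at most $2w-2$ such elements, so $x$ and $y$ share a block.

It follows that every $2\epsilon$-error of the new orientation comes from a block ranking. Each element lies in at most two blocks, so it is in at most $2w'$ such errors. Apply Lemma 4. ∎

### Proof of Lemma 7

(a) Bounded $m$ is covered by Appendix A. For large $m$, make $s=\lceil8\log(1/\delta)/(\alpha\log m)\rceil$ independent runs with accuracy $\epsilon/2$ and apply Vote. More than $s/4$ runs fail with probability at most $2^sm^{-\alpha s/4}\le m^{-\alpha s/8}\le\delta$. The number of rounds is $O(s\epsilon^{-2}\log m)=O(\epsilon^{-2}\log\frac m\delta)$.

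(b) Run the first algorithm with parameters $(\epsilon/4,\delta/2)$. Run the second on every block, in two phases, with parameters $(\epsilon/2,\delta/(2m))$. Apply Lemma 6. ∎

### Proof of Lemma 8

Let $j_1<\dots<j_u$ be the misplaced positions greater than $\rho(x)$. Since $j_i\ge\rho(x)+i$, at least $i$ elements $z\succ x$ are listed before position $j_i$. Each has $d(z,z_{j_i})\ge d(x,z_{j_i})>\epsilon$, and so forms an $\epsilon$-error with $z_{j_i}$. Hence $u\le w$ in the first case, and $u^2/2\le E$ in the second.

Now let $j_1>\dots>j_u$ be the misplaced positions that are at most $\rho(x)$. Then $j_i\le\rho(x)-i+1$ and $z_{j_i}\succ x$. So at least $i$ elements $z\preceq x$ are listed after position $j_i$, and the same bounds follow. ∎

### Proof of Lemma 9

In one step, an element takes part in at most $B+6$ probes. A step therefore takes $O(D/\epsilon^2)$ rounds, whether or not the list is a ruler. We prove correctness in five parts.

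**Clean steps.** Define

$$a(x)=|\{j:d(x,z_j)>4\epsilon\}|,\qquad b(x)=|\{j:d(z_j,x)\le4\epsilon\}|.$$

Then $a(x)\le\rho(x)\le b(x)$. If $a(x)>0$, let $x^-$ be the best ruler element counted by $a(x)$. If $b(x)<N$, let $x^+$ be the worst ruler element not counted by $b(x)$. By monotonicity, $\rho(x^-)=a(x)$ and $\rho(x^+)=b(x)+1$.

A step of $x$ with cell size $s$ is *dirty* if at least one of the following happens, and *clean* otherwise:

- a requested position is misplaced for $x$, $x^-$ or $x^+$;
- a requested position is within distance $\beta s$ of $a(x)$ or $b(x)$;
- the estimate in one of its probes errs by more than $\epsilon$.

Reveal the randomness step by step. Within a step, take the elements in processing order, revealing each one's requests and then its probe results. This is possible because acceptance depends only on earlier requests. Given everything revealed earlier, a step of $x$ is dirty with probability at most

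$$6\Big(\frac{3w}s+\frac{2(2\beta s+1)}s+2e^{-12}\Big)\le60\beta\le\eta .$$

By the standard sequential coupling, there are independent Bernoulli$(\eta)$ variables $\xi_{x,t}$ such that $\xi_{x,t}=1$ whenever step $t$ of $x$ is dirty.

In a clean step, a win at $j$ implies $j\le\rho(x)$, and a loss at $j$ implies $j>\rho(x)$. Consequently,

$$\text{a window pushed by $x$ in a clean step has $\rho(x)$ in its core.}\tag{3}$$

**No window is crowded.** Fix a possible window $I$ and a time $t<T$. Call $I$ *crowded* if, after $t$ steps, more than $12D|I|$ elements have a top window that meets $I$ and is no longer than $I$.

For $y\in V$, let $r(y)$ be the least integer $r\ge0$ with $\operatorname{dist}(\rho(y),I)\le2^r|I|$. If $r(y)=0$, let $E_y$ be the sure event. Otherwise, let $E_y$ be the event that for some $v$ with $r(y)\le v\le t$, at least half of $\xi_{y,t-v+1},\dots,\xi_{y,t}$ equal 1. These events are independent, and for $r(y)\ge1$,

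$$\Pr(E_y)\le\sum_{v\ge r(y)}(2\sqrt\eta)^v\le4^{-r(y)}.$$

We claim that $E_y$ holds for every $y$ counted in the definition of crowding. Let $u$ be the number of windows on its stack that miss $\rho(y)$. The windows are nested, so these are the top $u$. The next one contains $\rho(y)$, meets $I$, and has length at most $2^u|I|$. Thus $u\ge r(y)$.

If $r(y)\ge1$, consider the last $v$ steps, beginning with the push of the lowest of these $u$ windows. Then $v\ge u$. That window stays on the stack throughout, so at least half of these steps are pushes. Every window they push misses $\rho(y)$, so all those pushes are dirty by (3). This proves the claim.

By (R2), at most $3D2^r|I|$ elements have $r(y)=r$. Hence $\sum_y\Pr(E_y)\le6D|I|$, and $I$ is crowded with probability at most $e^{-2D|I|}\le m^{-100}$.

There are at most $8\cdot2^{H-i}$ possible windows of level $i$, and so at most $32m$ in all. Also $T\le1000m$. With probability at least $1-m^{-80}$, therefore, no window is ever crowded.

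**Refusals are rare.** Suppose the top window $I$ of $x$ has cell size $s$ and is not crowded. Every element processed before $x$ has a window no longer than $I$. These elements make at most $6\cdot12D\cdot8s$ requests in $I$, so at most $576Ds/B\le\eta s$ positions of $I$ are already full. The conditional probability that $x$ suffers a refusal is therefore at most $\eta$.

Let $F_x$ count the steps of $x$ that are dirty, or in which it suffers a refusal in an uncrowded window. Each step counts with conditional probability at most $2\eta$. By the Azuma–Hoeffding inequality,

$$\Pr(F_x>T/12)\le e^{-2T(1/12-1/128)^2}\le e^{-T/100}\le m^{-10}.$$

So with probability at least $1-m^{-4}$, no window is crowded and every $F_x\le T/12$. Assume this from now on.

**Most records are good.** Pushes exceed pops by at most $H$, so $x$ retreats at least $(T-H)/2>T/3$ times. Call a retreat *good* if the step is clean, no request is refused, and $\rho(x)$ is in the core of the current window.

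By (3), a window whose core misses $\rho(x)$ was pushed in a dirty step, and each push is undone at most once. So at most $2F_x\le T/6$ retreats are not good.

Every good retreat makes a record. Indeed, $j_2\le\rho(x)<j_7$, so if there is no draw then there is a bracket. Thus more than half of the records of $x$ come from good retreats.

**Locating the median.** Write $a,b,\rho$ for the values at $x$, and let $\kappa=\beta/9$. We claim that the record $j$ of a good retreat satisfies

$$(1-\kappa)a+\kappa\rho-2s_0\ \le\ j\ \le\ (1-\kappa)b+\kappa\rho+2s_0.\tag{4}$$

If the record comes from a bracket, the level is zero and $|j-\rho|\le2s_0$, which gives (4).

If it comes from a draw, then $1\le j\le N$ and $|d(x,z_j)|\le3\epsilon$. By (1), $d(z_j,x^-)>\epsilon$ and $d(x^+,z_j)>\epsilon$ whenever these elements exist. Since $j$ is misplaced for neither, $a<j\le b+1$.

The step is clean and $\beta s\ge1$, so in fact $j-a>\beta s$ and $b-j>\beta s$. Both $j$ and $\rho$ lie in the window, so

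$$\rho-a\le8s+(j-a)\le(j-a)/\kappa .$$

Likewise $b-\rho\le(b-j)/\kappa$. This proves (4), which therefore also holds for the median $h(x)$.

Finally, suppose $d(x,y)>8\epsilon$. By (1), $d(z,y)\le4\epsilon$ implies $d(x,z)>4\epsilon$, so $b(y)\le a(x)$. Then (4) gives

$$h(x)-h(y)\ge\kappa\big(\rho(x)-\rho(y)\big)-4s_0 .$$

The pair can be an error only if $0\le\rho(x)-\rho(y)\le4s_0/\kappa$. By (R2), each element is in at most $D(8s_0/\kappa+1)=O(Dw)$ such pairs. ∎

### Proof of Lemma 10

Let $\frac12+Q(x,z)$ be the probability that $x$ wins a match against $z$ in Step 1, with $Q(x,x)=0$. Then $Q$ is antisymmetric, $Q(x,z)\ge0$ if $x\succ z$, and $Q(x,z)\ge\frac12-e^{-2}\ge\frac14$ if $d(x,z)>\epsilon/2$.

Consider a current team $g$ that meets both $L$ and $U$. Other teams, and their descendants, contribute nothing to the sum. Let $x$ and $y$ be uniform in $U\cap g$ and $L\cap g$, and let $p$ and $q$ be their probabilities of winning the next match. Then

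$$(|g|-1)(p-q)=\sum_{z\in g}\mathbb E\,[Q(x,z)+Q(z,y)].$$

We split the sum into three parts.

- Over $z\in U\cap g$, the first terms cancel by antisymmetry, and each second term is at least $\frac14$.
- Over $z\in L\cap g$, the second terms cancel, and each first term is at least $\frac14$.
- Any other $z$ lies between $y$ and $x$. Both terms are nonnegative, and by STI one of them is at least $\frac14$.

Hence $p-q\ge\frac14$.

By Cauchy–Schwarz, $\mathbb E\sqrt{XY}\le\sqrt{\mathbb EX\,\mathbb EY}$ for nonnegative $X$ and $Y$. So the expected contribution of the two new teams is at most the contribution of $g$ times

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le\sqrt{15/16}.$$

The sum is initially at most $m$, and $(15/16)^{t/2}\le4^{-t/50}=m^{-1/50}$. ∎

### Proof of Lemma 11

Each element plays $t$ short matches and at most one long match, and the matches of each stage are disjoint. This gives the round bound.

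Let $x$ and $y$ be independent uniform elements, chosen independently of the teams. Let $x'$ and $y'$ be independent uniform members of their respective teams. For a fixed $\epsilon$-cut, Lemma 10 gives

$$\Pr(x\in U,\,x'\in L)=\Pr(x\in L,\,x'\in U)=\mathbb E\sum_g\frac{|L\cap g|\,|U\cap g|}{m|g|}\le m^{-1/50}.\tag{5}$$

The same holds for $(y,y')$. If $d(x,y)>3\epsilon$ and $d(x',y')\le\epsilon$, then one of the following two events occurs.

- $d(x,y)>3\epsilon$ and $d(x',y)\le2\epsilon$. Condition on $y$, which is independent of $(x,x')$. By monotonicity and (1), the sets $L=\{u:d(u,y)\le2\epsilon\}$ and $U=\{u:d(u,y)>3\epsilon\}$ form an $\epsilon$-cut. So (5) applies.
- $d(x',y)>2\epsilon$ and $d(x',y')\le\epsilon$. Given the teams and $(y,y')$, the element $x'$ is uniform on $V$, so it is independent of $(y,y')$. Condition on $x'$ and apply (5) to the $\epsilon$-cut $L=\{u:d(x',u)>2\epsilon\}$, $U=\{u:d(x',u)\le\epsilon\}$.

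When $x$ and $y$ are in different teams, the two elements who play for those teams are distributed as $(x',y')$. If $d(x',y')>\epsilon$, then $x'$ loses with probability at most $1/m$. The expected number of $3\epsilon$-errors in the orientation is therefore at most

$$m^2\big(m^{-1/2}+m^{-1}+2m^{-1/50}\big)\le4m^{2-1/50}.$$

By Markov's inequality, there are at most $m^{2-1/100}$ of them with probability at least $1-4m^{-1/100}$.

Put $w=m^{1-1/200}$. On this event, at most $2w$ elements are in more than $w$ errors. Applying Lemma 4 to the others shows that the output has at most $2wm+5wm=7wm$ errors at accuracy $6\epsilon$. Lemma 8 gives (R1) with bound $2\sqrt{14wm}\le8m^{1-1/400}$. Since the list contains all of $V$, (R2) holds with $D=1$. ∎

### Proof of Corollary 12

Pad the input with dummy elements until its size is the least power of 4 that is at least $m$. Order the dummies below all real elements, and let each lose surely to everything above it. This preserves SST and STI, and games involving dummies can be simulated.

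Run Split with accuracy $\epsilon/48$, then Search with accuracy $\epsilon/8$, and delete the dummies. By Lemmas 11, 9 and 7(a), a function of order $m^{399/400}$ is attainable. Repeated use of Lemma 7(b) gives order $m^{(399/400)^j}$ for every fixed $j$. ∎

### Proof of Lemma 13

We use induction on $m$. The case $m\le m_0$ is immediate. Take $m_0$ large enough that, for $m>m_0$, Step 1 is possible and $1\le\log M\le2\lambda\log m$. In Step 3 use

$$w=2(\log M)^A+\log m,\qquad D=48K.$$

**Failure probability.** Fix a block and one of its parts $R$. By the Chernoff bound and a union bound, the following holds with probability at least $1-m^{-4}$: every interval $J$ in the true order of the block with $|J|\ge48K\log m$ contains at least $|J|/(2K)$ elements of $R$.

For an interval $I$ of at least $w$ integers, the set $J=\{x:\rho(x)\in I\}$ is an interval of the true order containing at most $|I|$ elements of $R$. Hence

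$$|J|\le\max\{48K\log m,\,2K|I|\}\le D|I|,$$

which is (R2). If the recursive call on $R$ succeeds, Lemma 8 gives (R1).

Given the parts, the $K$ recursive calls in a block are independent. More than $K/4$ of them fail with probability at most $2^KM^{-K/4}\le2^Km^{-4}$. Each Search with a valid ruler fails with probability at most $m^{-4}$. There are at most $m$ blocks, so the total probability of these failures, and of failure in Step 1, is at most

$$m^{-2}+m(2^K+2K)m^{-4}\le1/m$$

when $m_0$ is large.

**Accuracy.** Outside these events, at least three quarters of the searches in each block return $(\epsilon/4,O(Dw))$-rankings. By Lemmas 5 and 6, each element is in at most

$$C'\big((\log M)^A+\log m\big)\le C'\big(2^{-A}(\log m)^A+\log m\big)$$

$\epsilon$-errors of the output, where $C'$ depends on neither $A$ nor $m_0$. Choose $A\ge2$ with $2^A\ge2C'$, and take $\log m_0\ge2C'$. The bound is then at most $(\log m)^A$.

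**Rounds.** The recursive calls run in two phases, one for each family of blocks. So the number of rounds satisfies

$$\mathcal T(m,\epsilon)\le C_0\epsilon^{-2}\log m+2\,\mathcal T(M,\epsilon/32)$$

for a constant $C_0$. Since $2\cdot32^2\cdot2\lambda=\frac12$, induction gives $\mathcal T(m,\epsilon)\le C\epsilon^{-2}\log m$ for any $C\ge2C_0$ that covers the base cases. ∎

### Proof of Lemma 14

Step 3 takes at most $b/\epsilon^2+k$ rounds. The pairs in Step 4 form a forest of maximum degree at most 4, so that step takes $O(b/\epsilon^2)$ rounds. Summing over the $8k^2$ passes gives the round bound.

Call an estimate or a table entry *accurate* if it is within $\epsilon$ of its true value. Suppose that in some pass all estimates in Step 3 are accurate, and every entry overwritten in Step 4 was accurate beforehand. We claim that the proposal of that pass is a $24\epsilon$-ranking.

By construction, consecutive anchors satisfy $\tau(a_{i+1},a_i)>\epsilon$. Hence $d(a_{i+1},a_i)>0$, and the anchors are in their true order.

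In a group $G$ with anchor $a$, both $|d(u_G,a)|$ and $|d(v_G,a)|$ are at most $2\epsilon$. So $|d(u_G,v_G)|\le4\epsilon$ by (1), and $\mu(u_G)-\mu(v_G)\le8\epsilon$ by (2) and monotonicity. If $x$ and $y$ are the true best and worst elements of $G$, then STI and the accuracy of Step 3 give

$$d(x,y)\le\mu(x)-\mu(y)\le\mu(u_G)-\mu(v_G)+4\epsilon\le12\epsilon .$$

Thus every element is within $12\epsilon$ of its anchor. The anchors are in order, so the claim follows from (1).

Now regard Step 3 as one trial, and each measurement in Step 4 as another. A trial *fails* if it produces an inaccurate estimate. There are at most $k$ trials per pass.

An estimate of $\mu(x)$ from $q$ round-robins is a sum of at most $|G|q$ independent terms, each of range $1/(|G|q)$. Since $|G|q\ge b/\epsilon^2$, it is inaccurate with probability at most $2e^{-2b}$. The same bound holds for a measurement in Step 4. So each trial fails with conditional probability at most $2ke^{-2b}$, and the probability of at least $k^2$ failures is at most

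$$\binom{8k^3}{k^2}\big(2ke^{-2b}\big)^{k^2}\le\big(16e\,k^2e^{-2b}\big)^{k^2}\le\delta .$$

By the claim, a pass whose proposal is not a $24\epsilon$-ranking either has a failure in Step 3 or overwrites an inaccurate value. Each stored value is overwritten at most once. An inaccurate value is either one of the $\binom k2$ initial values or the result of a failed trial.

With fewer than $k^2$ failures, at most $2k^2$ of the $8k^2$ proposals are therefore wrong. Lemma 5 with $w=0$ completes the proof. ∎

### Proof of Theorem 15

With probability at least $1-\delta$, Step 1 succeeds and Audit gives an $\epsilon/2$-ranking of every block. Lemma 6 with $w'=0$ then shows that the output is an $\epsilon$-ranking.

Step 1 takes $O(\epsilon^{-2}\log\frac n\delta)$ rounds because $w^*$ is attainable. Every block has size $k\le4w^*(n)$, so $k^3=O(\log n)$. By Lemma 14, the two phases of Step 2 also take $O(\epsilon^{-2}\log\frac n\delta)$ rounds.

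The top element of an $\epsilon$-ranking is an $\epsilon$-maximum, so Theorem 2 gives the matching lower bound. ∎
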